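# Discrete Versus Continuous Switching — A Sharp Constant for Lossless AC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transmission switching leads to two-stage stochastic programs whose second stage is both combinatorial and nonlinear. Continuous switching relaxes this stage by letting each admittance slide between zero and its nominal value. This paper determines by how much the relaxation can overstate the load that a network can serve. The setting is a lossless AC network with fixed voltage magnitudes, a switch on every line, and a line angle limit $\gamma\le\pi/2$, where angles are taken modulo $2\pi$.

The worst-case ratio is exactly $2\pi\cot(\gamma/2)$. Every injection that an ordinary network flow can carry becomes an exact AC power flow, once it is divided by this constant and suitable lines are opened. The constant does not depend on the size or the shape of the network. Unless P = NP, no polynomial-time algorithm approximates the loadability under switching within a smaller constant. The periodicity of the nonlinear equations is essential: their linearization admits no such bound.

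A descent method finds a suitable topology in pseudo-polynomial time, at an arbitrarily small extra loss. As an application, a convex program approximates a risk-averse two-stage line investment problem with switching recourse within the same constant.

**Keywords:** stochastic optimization, transmission switching, AC power flow, integrality gap, hardness of approximation

**Classification:** 90C15, 90C35, 68W25

## 1 Introduction

Power does not follow the routes that an operator would choose. It divides among parallel lines according to Kirchhoff's laws, so that opening a line can improve a network. Fisher et al. [9] turned this observation into an optimization problem, and Villumsen and Philpott [16] made it the second stage of a stochastic investment problem. A problem of this type is

$$\inf_{b\ge 0}\ \kappa^\top b+\mathcal R\Big(\inf_{p\in\mathcal P(b)}C(p,\xi)\Big).\tag{1}$$

The line susceptances $b$ are chosen *here and now*, at unit costs $\kappa$. After the scenario $\xi$ is revealed, the operator chooses the injections $p$ at cost $C(p,\xi)$, and $\mathcal R$ is a risk functional. The set $\mathcal P(b)$ consists of the injections that the network can serve. It depends on the available control:

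(i) under *discrete switching*, every line is either closed or open;

(ii) under *continuous switching*, every admittance can be scaled by a factor in $[0,1]$;

(iii) in the *transport relaxation*, every line can carry any flow up to its rating.

Pichler and Tomasgard [15] use (ii) to study (i). They argue that the nonlinear AC equations have to be retained, as the linear DC approximation can be misleading, and they ask how much switching achieves. Their evidence on switching is numerical. It leaves open whether the continuous problem says anything about the discrete one on a general network.

This paper answers that question for lossless networks with fixed voltage magnitudes in which all lines are switchable. The line angles are taken modulo $2\pi$ and limited by $\gamma\le\pi/2$. We prove that the three sets satisfy

$$\frac1\alpha\,\mathcal P_{\rm tr}\subset\mathcal P_{\rm disc}\subset\mathcal P_{\rm cont}\subset\mathcal P_{\rm tr},\qquad \alpha=\alpha(\gamma):=2\pi\cot\frac\gamma2 .\tag{2}$$

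For example, $\alpha(\pi/2)=2\pi$ and $\alpha(\pi/3)\approx10.9$. Ordinary breakers thus achieve a fixed share of what ideal flow control could achieve, however large the network is. The constant is optimal in two respects. It is the worst-case gap between (i) and (ii), already on ladders with one generator and one load. It is also the best constant factor within which the loadability under (i) can be approximated in polynomial time, unless P = NP.

Earlier complexity results on switching mostly concern the DC model. Kocuk et al. [13] prove NP-completeness on series-parallel networks. Lehmann et al. [14] exclude constant-factor approximations for general line parameters, and Grastien et al. [11] obtain guarantees on special graphs such as cacti. For AC networks, Bienstock and Verma [1] prove that feasibility is strongly NP-hard even without switching. Coffrin et al. [6] study transport relaxations as outer bounds. Dörfler et al. [7] give conditions for the solvability of the lossless equations on a fixed network, and Jafarpour et al. [12] classify the solutions by their winding numbers. We are not aware of an earlier size-independent guarantee for switching on general networks.

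The proof uses an energy that is truncated where a line opens. Truncated energies go back at least to Blake and Zisserman [2], and Christiano et al. [5] delete overloaded edges from electrical flows. The new step is to choose the truncation level so that the total energy, including the work of the injections, becomes *periodic*. The energy then attains its minimum, and the minimizer provides the topology and the power flow together.

**Outline of the paper.** Section 2 introduces the model and proves the main result, Theorem 5. Section 3 computes the topology. Section 4 shows that the constant is sharp and cannot be improved efficiently. Section 5 returns to the two-stage problem, and Section 6 summarizes the results and their limitations.

## 2 Power flows with switching, and the transport relaxation

This section shows how a sufficiently small network flow is converted into an AC power flow with the same injections.

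### 2.1 Power flow equations

The network is a connected graph $(B,L)$ with $n$ buses and $m$ lines. Every line $e=(i,j)$ has an arbitrary orientation. The incidence matrix $A$ is chosen so that $(Af)_i$ is the net outflow of $f\in\mathbb R^L$ at bus $i$, and $(A^\top\theta)_e=\theta_i-\theta_j$.

Lines are lossless and voltage magnitudes are fixed. A closed line with angle $x$ carries the power $b_e\sin x$, where the susceptance $b_e>0$ includes the product of the voltage magnitudes. The line has an angle limit $\gamma_e\in(0,\pi/2]$ and hence the *rating* $u_e:=b_e\sin\gamma_e$.

**Definition 1** (Serving an injection)**.** The switching $y\in[0,1]^L$ *serves* $p\in\mathbb R^B$ if there are phases $\theta\in\mathbb R^B$ and line angles $x\in\mathbb R^L$ such that

$$x\equiv A^\top\theta\pmod{2\pi},\qquad |x_e|\le\gamma_e\ \text{ whenever }y_e>0,\tag{3}$$

and the flows $g_e=y_eb_e\sin x_e$ satisfy $Ag=p$.

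The set $\mathcal P_{\rm cont}$ consists of the injections served by some $y\in[0,1]^L$. The set $\mathcal P_{\rm disc}$ consists of those served by some *topology* $y\in\{0,1\}^L$. For capacities $c\ge0$ put

$$\mathcal T(c):=\{Af:\ |f_e|\le c_e\text{ for all }e\in L\},\qquad \mathcal P_{\rm tr}:=\mathcal T(u).$$

The *loadability* of $p\neq0$ is $\lambda_{\rm disc}(p):=\sup\{\lambda\ge0:\lambda p\in\mathcal P_{\rm disc}\}$. The quantities $\lambda_{\rm cont}(p)$ and $\lambda_{\rm tr}(p)$ are defined in the same way.

The inclusions $\mathcal P_{\rm disc}\subset\mathcal P_{\rm cont}\subset\mathcal P_{\rm tr}$ are immediate, and $\lambda_{\rm tr}(p)$ is the value of a linear program.

*Remark 2* (Winding)*.* Condition (3) limits the angle between two voltage phasors, as in [12]. The line angles along a cycle may therefore add up to a nonzero multiple of $2\pi$. Polar formulations such as [15, (36)] bound the real differences $\theta_i-\theta_j$ instead, which excludes these solutions of the AC equations. The distinction matters here, cf. Remark 11.

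### 2.2 A periodic energy

Define the *guaranteed capacity* of a line as

$$c_e:=\frac{b_e(1-\cos\gamma_e)}{2\pi}=\frac{u_e}{\alpha(\gamma_e)}.\tag{4}$$

Let $p=Af$ with $|f_e|\le c_e$, and orient the lines so that $f\ge0$. By (4) there are *opening angles* $\beta_e\in[0,\gamma_e]$ with

$$b_e(1-\cos\beta_e)=2\pi f_e.\tag{5}$$

For $0\le x<2\pi$ put

$$w_e(x):=b_e\big(1-\cos\min\{x,\beta_e\}\big)-f_ex,\qquad g_e(x):=\begin{cases}b_e\sin x&\text{if }0<x\le\beta_e,\\0&\text{else,}\end{cases}$$

and extend both functions with period $2\pi$. The function $g_e$ is the flow on a line that is closed exactly while its angle lies in $(0,\beta_e]$. The energy and the power mismatch at the phases $\theta$ are

$$W(\theta):=\sum_{e\in L}w_e\big((A^\top\theta)_e\big),\qquad \rho(\theta):=A\,\big(g_e((A^\top\theta)_e)\big)_{e\in L}-p.$$

**Lemma 3.** *The function $W$ is continuous and $2\pi$-periodic in every variable. For all $\theta,h\in\mathbb R^B$,*

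$$W(\theta+h)\le W(\theta)+\rho(\theta)^\top h+\frac12\sum_{e\in L}b_e(A^\top h)_e^2.\tag{6}$$

*Proof.* By (5), $w_e(x)$ tends to $0=w_e(0)$ as $x\uparrow2\pi$. The periodic extension is therefore continuous. It is piecewise smooth, and its left derivative is $g_e-f_e$ everywhere.

The function $g_e$ has slope at most $b_e$. It is continuous except at $\beta_e+2\pi\mathbb Z$, where it can only jump downwards. Hence $g_e(x)-b_ex$ is nonincreasing, and $w_e(x)-b_ex^2/2$ is concave on $\mathbb R$. The left derivative of a concave function is a supergradient, so that

$$w_e(x+s)\le w_e(x)+\big(g_e(x)-f_e\big)s+\tfrac12b_es^2\qquad(x,s\in\mathbb R).$$

Summing over the lines and using $Af=p$ gives (6). □

Opening lines may split the network into islands. The following lemma repairs this.

**Lemma 4.** *Let a topology and phases satisfying (3) be given. One can close further lines and change the phases so that the closed lines connect all buses, the previously closed lines keep their angles, and the new ones have angle zero.*

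*Proof.* Choose an open line between two components of the closed network. Add a constant to all phases in one of these components so that the line has angle zero, and close it. Repeat until one component is left. □

We can now state the main result.

**Theorem 5** (Rounding a network flow to an AC power flow)**.** *In the model of Definition 1, with $c$ given by (4),*

$$\mathcal T(c)\subset\mathcal P_{\rm disc}.$$

*The topology can be chosen connected, and the power flow can be chosen so that no power circulates around a directed cycle.*

*Proof.* Let $p=Af$ with $|f_e|\le c_e$, oriented so that $f\ge0$. By cancelling flow along directed cycles we may assume that the lines with $f_e>0$ form no directed cycle.

The function $W$ is continuous and periodic, so it has a global minimizer $\theta$. If $\rho(\theta)\ne0$, then (6) with $h=-s\rho(\theta)$ gives a smaller value of $W$ for small $s>0$. Hence $\rho(\theta)=0$.

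Let $x_e\in[0,2\pi)$ represent $(A^\top\theta)_e$, and close exactly the lines with $0<x_e\le\beta_e$. They satisfy (3) because $\beta_e\le\gamma_e$. The equation $\rho(\theta)=0$ says that this topology serves $p$.

A closed line has $f_e>0$ and carries power in the direction of $f_e$, so no power circulates. Lemma 4 makes the topology connected without changing any flow. □

**Corollary 6.** *If $\gamma_e\ge\gamma$ for all lines, then (2) holds, and*

$$\frac{\lambda_{\rm tr}(p)}{\alpha(\gamma)}\le\lambda_{\rm disc}(p)\le\lambda_{\rm cont}(p)\le\lambda_{\rm tr}(p)\qquad(p\neq0).$$

*Proof.* The function $\alpha$ is decreasing, so $c_e\ge u_e/\alpha(\gamma)$. □

*Remark 7* (Stability and synchronization)*.* By Gale's theorem [10], $p\in\mathcal T(c)$ if and only if $\sum_ip_i=0$ and, for every $U\subset B$, the sum $\sum_{i\in U}p_i$ is at most the total capacity of the set $\partial U$ of lines leaving $U$. Suppose that $\sum_ip_i=0$ and

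$$\sum_{i\in U}p_i<\frac1{2\pi}\sum_{e\in\partial U}b_e\qquad(\emptyset\ne U\subsetneq B).$$

Then Theorem 5 applies with some common limit $\gamma<\pi/2$. The Jacobian of the resulting power flow is the Laplacian of a connected graph with the positive weights $b_e\cos x_e$. The solution is thus a locally exponentially stable equilibrium, up to rotation, of the Kuramoto dynamics $\dot\theta=p-A\big(y_eb_e\sin(A^\top\theta)_e\big)_{e}$. The obvious necessary cut condition for synchronization becomes sufficient if it is strengthened by the factor $2\pi$ and edges may be deleted.

## 3 Computing the topology

The proof of Theorem 5 uses the global minimum only to obtain a small mismatch. A descent method achieves this as well, and a small margin in the capacities absorbs the remaining error. We scale $b$ and $p$ so that $\sum_eb_e=1$.

---

**Algorithm 1** Switching by descent on the periodic energy

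The input is $0<\varepsilon<1$ and $p\in(1-\varepsilon)\mathcal T(c)$.

(i) **Initialization.** Use a maximum flow computation to find $f$ with $Af=p$ and $|f_e|\le(1-\varepsilon)c_e$. Orient the lines so that $f\ge0$, and define $\beta$ by (5). Set $\theta:=0$ and $\mu:=\varepsilon^2\gamma_{\min}^4b_{\min}/27$.

(ii) **Descent.** While $\|\rho(\theta)\|_1>\mu$, choose a bus $i$ with largest $|\rho_i(\theta)|$ and set $\theta_i\leftarrow\theta_i-\rho_i(\theta)$.

(iii) **Switching.** Close the lines whose angle lies in $(0,\beta_e]$ modulo $2\pi$. Connect the network by Lemma 4 and return the topology.

---

**Theorem 8.** *Algorithm 1 stops after at most $2n^2/\mu^2$ descent steps, and its topology serves $p$ exactly. The number of arithmetic operations and evaluations of elementary functions is polynomial in $m$, $1/\varepsilon$, $1/\gamma_{\min}$ and $b_{\max}/b_{\min}$.*

*Proof.* By (6) and the normalization, every descent step lowers $W$ by at least $\rho_i(\theta)^2/2>\mu^2/(2n^2)$. We have $W(0)=0$. Further $w_e\ge-2\pi f_e\ge-b_e$, so that $W\ge-1$. This bounds the number of steps. The operation count follows, as $1/b_{\min}\le m\,b_{\max}/b_{\min}$.

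It remains to remove the mismatch. We use $1-\cos x\ge x^2/3$ on $[0,\pi/2]$. By (4) and (5),

$$\gamma_e-\beta_e\ge\cos\beta_e-\cos\gamma_e\ge\varepsilon(1-\cos\gamma_e)\ge s:=\varepsilon\gamma_{\min}^2/3.$$

Since the cosine decreases on $[0,\pi/2]$,

$$\sin\gamma_e-\sin\beta_e\ge\int_{\pi/2-s}^{\pi/2}\cos x\,\mathrm dx=1-\cos s\ge s^2/3.$$

After step (iii), every closed line thus carries at most $u_e-\mu$, and the mismatch has $\ell^1$-norm at most $\mu$. Lemma 15 in the Appendix removes the mismatch and changes no flow by more than $\mu/2$. □

For given $p$, the algorithm can be applied to $(1-\varepsilon)\lambda_{\rm tr}(p)\,p/\alpha(\gamma_{\min})$. It then returns a topology whose loadability is within the factor $\alpha(\gamma_{\min})/(1-\varepsilon)$ of the optimum.

## 4 Sharpness of the constant

Throughout this section all lines have the same fixed limit $\gamma\in(0,\pi/2]$, and $\alpha=\alpha(\gamma)$. Lines are specified by their ratings. The *load factor* of a closed line is $t=|g_e|/u_e=|\sin x_e|/\sin\gamma$. Concavity of the sine and $\sin\gamma\ge\gamma/2$ give

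$$\gamma t/2\le|x_e|\le\gamma t.\tag{7}$$

### 4.1 A loaded path spreads the phases

Along a long path that carries power, the phases move around the circle at almost constant speed. The lines leaving the path therefore meet all angles equally often. The best that switching can do is to keep those with an angle in $(0,\gamma]$, and the resulting average is the capacity (4).

**Lemma 9.** *Let $a_1,\dots,a_\ell$ be a path of closed lines, each carrying power from $a_j$ to $a_{j+1}$ with a load factor in $[t,(1+\eta)t]\subset(0,1/2]$. Let every $a_j$ be joined to a bus $z_j$ by a line of rating $1$, which may be closed or open. The $z_j$ need not be distinct. Suppose that their phases lie within $\gamma t/2$ of a common value $\omega$, modulo $2\pi$. Then the total power delivered to the $z_j$ by these $\ell$ lines is at most*

$$\ell\,\Big(\tan\frac\gamma2+3\gamma t\Big)\Big(\frac{1+2\eta}{2\pi}+\frac4{\ell\gamma t}\Big).\tag{8}$$

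*This bound is $(1/\alpha+o(1))\,\ell$ as $t\to0$, $\eta\to0$ and $\ell t\to\infty$.*

*Proof.* Put $\delta:=\arcsin(t\sin\gamma)$, so that $\gamma t/2\le\delta\le\gamma t$. The arcsine has slope at most $2$ on $[0,1/2]$, and $t\sin\gamma\le\delta$. All angles on the path therefore lie in $[\delta,(1+2\eta)\delta]$. Choose real numbers $\vartheta_j\equiv\theta_{a_j}-\omega$ such that the differences $\vartheta_j-\vartheta_{j+1}$ equal these angles.

Suppose that the line from $a_j$ to $z_j$ delivers positive power. Its angle $x_j$ then lies in $(0,\gamma]$. There is an integer $\nu_j$ such that $v_j:=\vartheta_j-2\pi\nu_j$ satisfies $|v_j-x_j|\le\delta$. All the numbers $2\pi\nu_j$ lie in an interval of length at most $\ell(1+2\eta)\delta+\gamma+2\delta$. As $\gamma+2\delta\le\pi$, the $\nu_j$ take at most

$$\frac{\ell(1+2\eta)\delta}{2\pi}+2\tag{9}$$

different values.

Fix one of these values. The corresponding $v_j$ are at least $\delta$ apart, so the intervals $[v_j+\delta,v_j+2\delta]$ have disjoint interiors. They lie in $[0,\gamma+3\delta]$. On the $j$-th interval, the nondecreasing function $\sin\min\{x,\gamma\}$ is at least $\sin x_j$. These lines thus deliver

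$$\sum_j\frac{\sin x_j}{\sin\gamma}\le\frac1{\delta\sin\gamma}\int_0^{\gamma+3\delta}\sin\min\{x,\gamma\}\,\mathrm dx=\frac{\tan(\gamma/2)+3\delta}{\delta}.$$

Multiplying by (9) gives (8). □

### 4.2 The gap of continuous switching

**Theorem 10** (Exact gap)**.** *For every $\gamma\in(0,\pi/2]$ and $\varepsilon>0$ there is a ladder network with one generator and one load such that*

$$\lambda_{\rm cont}(p)=\lambda_{\rm tr}(p)=1\qquad\text{and}\qquad\lambda_{\rm disc}(p)\le\frac1\alpha+\varepsilon.$$

*Hence the supremum of $\lambda_{\rm cont}/\lambda_{\rm disc}$ over all networks with angle limit $\gamma$ and all nonzero balanced injections equals $2\pi\cot(\gamma/2)$.*

*Proof.* Let $k\ge S\ge2$ be integers. The ladder consists of

- an upper path $a_1,\dots,a_k$ with lines of rating $Sk$,
- a lower path $z_1,\dots,z_k$ with lines of rating $k^4$, and
- the rungs $(a_j,z_j)$ of rating $1$.

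The injection $p$ generates $k$ at $a_1$ and consumes $k$ at $z_k$. The rungs form a cut, so $\lambda_{\rm tr}(p)\le1$.

*Continuous switching.* Close the upper path and all rungs. Choose the upper phases so that $(a_j,a_{j+1})$ carries $k-j$, and put $\theta_{z_j}:=\theta_{a_j}-\gamma$. Every rung then carries $1$. The line $(z_j,z_{j+1})$ has the same angle as $(a_j,a_{j+1})$. If fully closed, it would carry $k^4(k-j)/(Sk)\ge k$. Scale its admittance so that it carries $j$. This switching serves $p$, and $\lambda_{\rm cont}(p)=\lambda_{\rm tr}(p)=1$ follows.

*Discrete switching.* Suppose that a topology serves $\lambda p$. The power balance of $\{z_1,\dots,z_j\}$ shows that a lower line carries at most $k$. By (7), a closed lower line has an angle of modulus at most $\gamma k^{-3}$. Let $z_{j_0},\dots,z_k$ be the buses joined to $z_k$ by closed lower lines. Their phases are within $\gamma k^{-2}$ of $\theta_{z_k}$, modulo $2\pi$.

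Let $F_j$ be the total power delivered by the rungs $j,\dots,k$, with $F_{k+1}=0$. Then

$$F_{j_0}=\lambda k,\qquad|F_j-F_{j+1}|\le1,$$

and for $2\le j\le k$ the line $(a_{j-1},a_j)$ carries $F_j$.

Now take $k=S^5$ and let $S\to\infty$. Let $j_1\ge j_0$ be the first index with $F_{j_1}<S^4$. Divide the indices $j_0,\dots,j_1-1$ into consecutive blocks of length $\ell=S^3$ and a remainder of length less than $\ell$.

Within a block, the upper lines carry between $S^4$ and $k$, and their flows differ by at most $S^3$. They are therefore closed, and their load factors lie in $[t,(1+1/S)t]$ for some $t\in[S^{-2},S^{-1}]$. As $\ell t\ge S$ and $k^{-2}\le t/2$, Lemma 9 applies to every block, with a uniform error term. Hence

$$\lambda k\le\big(1/\alpha+o(1)\big)k+S^3+S^4,$$

that is, $\lambda\le1/\alpha+o(1)$. The last assertion follows together with Corollary 6. □

*Remark 11* (The role of periodicity)*.* No constant exists in the DC model, nor in the AC model if $x=A^\top\theta$ is required as an equation between real numbers. To see this, take the ladder with $S=2$ and $k$ large. The continuous solution and (7) remain valid in both models.

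Suppose that a topology serves $\lambda p$ with $\lambda>0$. While $F_j$ falls from $\lambda k$ to below $\lambda k/2$ for the first time, one finds two closed rungs with at least $\lambda k/2-1$ upper lines between them, each carrying at least $\lambda k/2$. By (7), each of these lines has an angle of at least $\gamma\lambda/8$. The two rungs and the lower path limit the sum of these angles to $3\gamma$. Thus $\lambda(\lambda k/2-1)\le24$, and $\lambda=O(n^{-1/2})$.

### 4.3 Hardness of a better approximation

Corollary 6 approximates $\lambda_{\rm disc}$ within the factor $\alpha$ by a linear program. The next theorem shows that no tractable relaxation or heuristic has a better constant guarantee. It relies on the following result of Zuckerman [17]: for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number $\chi(G)$ of a graph $G$ on $N$ vertices within the factor $N^{1-\varepsilon}$. The use of cliques as constraints is adapted from the hardness proof for vector scheduling by Chekuri and Khanna [4].

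**Theorem 12** (Approximation threshold)**.** *Fix $\gamma\in(0,\pi/2]$ and $1\le\alpha'<2\pi\cot(\gamma/2)$. Unless P = NP, no polynomial-time algorithm computes a number $\hat\lambda$ with*

$$\lambda_{\rm disc}(p)/\alpha'\le\hat\lambda\le\lambda_{\rm disc}(p)$$

*for all networks with angle limit $\gamma$. This holds even with a single generator and with ratings and loads that are polynomially bounded integers.*

*Proof.* Fix an integer $r\ge3$ and a number $\lambda_0$ with

$$\frac r{(r-2)\alpha}<\lambda_0<\frac1{\alpha'}.\tag{10}$$

Let $G$ be a graph on $N$ vertices, where $N$ is large in terms of $\gamma$, $r$ and $\lambda_0$. Let $1\le q\le N$ be a number of colours, and put

$$k:=N^3,\qquad M:=rN^{r+4},\qquad H:=N^3M.$$

The network has one generator $o$, which supplies the total load. Its other components are as follows.

(i) Every vertex $v$ of $G$ has a bus $d_v$ with load $H$.

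(ii) Every vertex $v$ and colour $i$ have their own *rail* $(v,i)$, which is a path $o,a_1,\dots,a_k$ with lines of rating $NH$. A *feeder* of rating $H$ joins its end $a_k$ to $d_v$.

(iii) Every $r$-clique $K$ of $G$ and colour $i$ have a bus $z_{K,i}$ with load $(r-2)k$. *Rungs* of rating $1$ join this bus to all buses $a_1,\dots,a_k$ of the $r$ rails $(v,i)$, $v\in K$.

The size and the data are polynomial in $N$. The total rating of the rungs and the total load in (iii) are both at most $M$.

*Claim 1. If $\chi(G)\le q$, then $\lambda_{\rm disc}(p)\ge1$.*

Fix a proper colouring. Call the rail $(v,i)$ *busy* if $v$ has colour $i$, and *idle* otherwise. Close all rails, the feeders of the busy rails and the rungs of the idle rails, and open the other lines. Each busy rail with its feeder is a path attached only at $o$, and it carries the load $H$ within its ratings.

A clique contains at most one vertex of each colour, so every $z_{K,i}$ has at least $(r-1)k$ closed rungs. The generator, the idle rails and the buses $z_{K,i}$ form a connected network. Apply Lemma 15 to this network and its loads, starting from zero angles. In the resulting solution of the extended equations, every line carries at most $M$. The rail lines thus have load factors of at most $N^{-4}$. By (7), all phases on idle rails are within $\gamma/N$ of $\theta_o$, as real numbers.

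It follows that the angles of the closed rungs into $z_{K,i}$ differ by at most $2\gamma/N$. Their mean flow lies in $[0,\frac{r-2}{r-1}]$. Hence the largest of these angles is nonnegative, and the smallest is at most

$$\gamma':=\arcsin\Big(\frac{r-2}{r-1}\sin\gamma\Big)<\gamma.$$

All of them therefore lie in $[-2\gamma/N,\ \gamma'+2\gamma/N]\subset[-\gamma,\gamma]$, and the topology serves $p$.

*Claim 2. If $\lambda_{\rm disc}(p)>\lambda_0$, then $G$ has a $q$-colouring without a monochromatic $r$-clique.*

Let a topology serve $\lambda p$ with $\lambda>\lambda_0$. One of the $q$ feeders of $d_v$ delivers an amount $F_v\in[\lambda_0H/N,\,H]$. Give $v$ the colour of this feeder. By the power balance, every line of the corresponding rail carries between $F_v-M$ and $F_v+M$ towards $a_k$. These lines are closed, and their load factors lie in $[t,(1+\eta)t]$, where

$$t=\frac{F_v-M}{NH}\le\frac1N,\qquad\eta=\frac{2M}{F_v-M}=O(N^{-2}),\qquad kt\ge\lambda_0N-\frac1N.$$

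Suppose that all vertices of an $r$-clique $K$ have colour $i$. Apply Lemma 9 to each of the $r$ rails attached to $z_{K,i}$. This gives

$$\lambda(r-2)k\le rk\big(1/\alpha+o(1)\big)\qquad(N\to\infty),$$

which contradicts (10).

*Conclusion.* The Ramsey bound $R(r,s)\le\binom{r+s-2}{r-1}\le s^{r}$ of Erdős and Szekeres [8] shows that a graph on $N'$ vertices without an $r$-clique has an independent set of size at least $(N')^{1/r}/2$. Removing such sets repeatedly colours it properly with at most $\sum_{j\le N'}2j^{-1/r}\le3(N')^{1-1/r}$ colours. In the situation of Claim 2 we apply this to each colour class and obtain $\chi(G)\le3qN^{1-1/r}$.

Run the supposed algorithm for $q=1,\dots,N$, and let $q^*$ be the least $q$ with $\hat\lambda\ge1/\alpha'$. By Claim 1 this number exists, and $q^*\le\chi(G)$. By Claim 2 and (10), $\chi(G)\le3q^*N^{1-1/r}$. So $q^*$ approximates the chromatic number within $3N^{1-1/r}$, and Zuckerman's theorem gives P = NP. □

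## 5 Implications for the two-stage problem

Switching is a wait-and-see decision in (1). Theorem 5 thus applies to every scenario separately, and its constant does not depend on the number of scenarios or their distribution.

### 5.1 Convex bounds

Let $\kappa\ge0$, let $C$ take values in $[0,\infty]$, and let $\mathcal R$ be monotone with $\mathcal R(0)=0$. Infinite values of $C$ express demands and generator limits. A line with $b_e=0$ is absent. For $\bullet\in\{{\rm disc},{\rm cont},{\rm tr}\}$ define the recourse function

$$Q_\bullet(b,\xi):=\inf\{C(p,\xi):p\in\mathcal P_\bullet(b)\},$$

and let $v_\bullet$ be the corresponding value of (1). We assume that these functions are measurable in $\xi$, as is the case for finitely many scenarios.

**Corollary 13.** *Let $\gamma_e\ge\gamma$ for all lines, and $\alpha=\alpha(\gamma)$. For all $b$ and $\xi$,*

$$Q_{\rm disc}(\alpha b,\xi)\le Q_{\rm tr}(b,\xi)\le Q_{\rm cont}(b,\xi)\le Q_{\rm disc}(b,\xi).\tag{11}$$

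*Consequently $v_{\rm tr}\le v_{\rm cont}\le v_{\rm disc}\le\alpha\,v_{\rm tr}$. If $\mathcal R$ and all $C(\cdot,\xi)$ are convex, then $v_{\rm tr}$ is the value of a convex program.*

*Proof.* Theorem 5, applied to each component of the network, gives $\mathcal P_{\rm tr}(b)\subset\mathcal P_{\rm disc}(\alpha b)$. This implies (11). As $\mathcal R$ is monotone and all terms are nonnegative, the discrete objective at $\alpha b$ is at most $\alpha$ times the transport objective at $b$. Finally, the set $\{(b,p):b\ge0,\ p\in\mathcal P_{\rm tr}(b)\}$ is a polyhedral cone, so $Q_{\rm tr}(\cdot,\xi)$ is convex whenever $C(\cdot,\xi)$ is. □

A planner can therefore solve the convex problem and multiply the susceptances by $\alpha$. Every planned dispatch then satisfies the nonlinear equations for some topology, at unchanged operating cost.

### 5.2 The value of recourse

The constant requires switches that can react to the scenario. It is lost if one topology has to be fixed in advance.

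**Proposition 14.** *Fix $\gamma<\pi/2$. For all large $n$ there are a network with $n$ buses and angle limit $\gamma$, and a random injection $p(\xi)$, with the following properties. Every $p(\xi)$ belongs to $\mathcal P_{\rm disc}$. If a single topology serves $\lambda p(\xi)$ almost surely, then $\lambda=O(n^{-1/2})$.*

*Proof.* Let $k=n-1$. Take a path $a_1,\dots,a_k$ with lines of rating $2k^4$, and join every $a_j$ to a bus $z$ by a rung of rating $1$. The generator is at $a_1$. With probability $1/2$ the only load is $k/2$ at $z$. Otherwise the only load is $\xi k^4$ at $a_k$, with $\xi$ uniform on $(0,1]$.

The path alone serves the loads at $a_k$. The full network serves the load at $z$, by the argument of Claim 1 above: the phases on the path differ by $O(k^{-2})$, and the mean flow on the rungs is $1/2$.

Suppose that one topology serves $\lambda p(\xi)$ almost surely. Then $\lambda\le2$, and we may assume $\lambda\ge k^{-1/2}$. The loads at $a_k$ with $\xi$ near $1$ force all lines of the path to be closed. The load at $z$ requires at least $\lambda k/2$ closed rungs, so there are closed rungs at $a_i$ and $a_j$ with $j-i\ge\lambda k/2-1$.

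If the load is at $a_k$, every line of the path carries $\lambda\xi k^4$, up to an error of at most $k$. Hence

$$\theta_{a_i}-\theta_{a_j}\equiv(j-i)\arcsin\Big(\frac{\lambda\xi\sin\gamma}2\Big)+O(k^{-2})\pmod{2\pi}.$$

If $(j-i)\lambda\sin\gamma>2\pi$, then the main term is within $(\pi-2\gamma)/2$ of $\pi$ for an interval of values $\xi$. For large $k$ the two phases are then more than $2\gamma$ apart on the circle. This is impossible, since both are within $\gamma$ of $\theta_z$. Thus $\lambda(\lambda k/2-1)\le2\pi/\sin\gamma$, which proves the assertion. □

## 6 Summary

### 6.1 How much does continuous switching overstate?

In lossless AC networks with fixed voltage magnitudes and angle limit $\gamma$, continuous switching overstates the loadability by at most the factor $2\pi\cot(\gamma/2)$. The same holds for ideal flow control. The factor is sharp, and it is the approximation threshold of the discrete problem unless P = NP. In the two-stage problem (1) it bounds the increase in investment that turns a solution of the transport relaxation into a solution with discrete switching.

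### 6.2 Limitations

The bound uses a switch on every line, a topology that may depend on the scenario, and solutions with nonzero winding. Proposition 14 and Remark 11 show that the last two cannot be dropped. Resistive losses, reactive power limits and limits on the number of opened lines are not covered. The approximate value is computable in polynomial time for all data, but the running time of Algorithm 1 depends polynomially on $b_{\max}/b_{\min}$. We do not know whether this dependence can be made logarithmic.

## A Appendix

The following lemma is a standard consequence of the convex formulation of monotone network flows (cf. Boyd and Vandenberghe [3]). For every line, extend $b_e\sin x$ from $[-\gamma_e,\gamma_e]$ to a continuous function $s_e$ on $\mathbb R$ with slope $1$ outside this interval. The function $s_e$ is odd and strictly increasing, and $|s_e(x)|\le u_e$ holds if and only if $|x|\le\gamma_e$.

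**Lemma 15.** *Consider a connected network of closed lines, with angles $x\equiv A^\top\theta\pmod{2\pi}$ and flows $g_e=s_e(x_e)$. For every $p$ with $\sum_ip_i=0$ there is $h\in\mathbb R^B$ such that the flows $g'_e:=s_e\big(x_e+(A^\top h)_e\big)$ satisfy*

$$Ag'=p\qquad\text{and}\qquad|g'_e-g_e|\le\tfrac12\|p-Ag\|_1\quad\text{for all }e.$$

*If $|g'_e|\le u_e$ for all $e$, then the network serves $p$.*

*Proof.* Let $\Phi_e$ be a primitive of $s_e$. The function

$$h\mapsto\sum_e\Phi_e\big(x_e+(A^\top h)_e\big)-p^\top h$$

is differentiable and invariant under adding a constant to $h$. It is coercive modulo constants, since the network is connected and every $\Phi_e$ grows quadratically. It therefore has a minimizer, and the first order condition is $Ag'=p$.

As $s_e$ is strictly increasing, the flow $g'-g$ runs from larger to smaller values of $h$. It contains no directed cycle and thus decomposes into paths. The total weight of these paths is $\frac12\|A(g'-g)\|_1=\frac12\|p-Ag\|_1$, which gives the bound.

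If $|g'_e|\le u_e$ for all $e$, then the new angles are within their limits, where $s_e(x)=b_e\sin x$. The phases $\theta+h$ then satisfy Definition 1. □
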